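\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{propo}[thm]{Proposition}

\def\np{{\sf NP}}
\def\npc{{\sf NP}-complete}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\title{Linear Not-All-Equal $r$-SAT with $(1-o(1))\,2^{r-1}\ln r$\\ appearances per variable is always satisfiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula is \emph{linear} if no two of its clauses have more than one variable in common. We prove that the following statements hold for all sufficiently large $r$, where $\lambda=\ln r-25\ln\ln r$:
\begin{enumerate}[(i)]
\item a linear formula with clauses of size $r$ is not-all-equal-satisfiable if each variable appears at most $2^{r-1}\lambda$ times, and satisfiable if each literal appears at most $2^{r-1}\lambda$ times;
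\item for $2\le q\le r$, a linear $r$-uniform hypergraph of maximum degree at most $q^{r-1}\lambda$ is $q$-colorable.
\end{enumerate}
For fixed $r$, a solution can be found in expected polynomial time. Statement~(ii) improves the bound of Kozik and Shabanov by a factor of order $\ln r$. Statement~(i) reaches, for every linear instance and with the same leading constant, the density known as the algorithmic barrier for random instances.

As a consequence, for large $r$, \textsc{Positive Not-All-Equal $r$-Sat} on linear unions of $k$ partitions of the variables passes directly from always satisfiable to \npc, at a value of $k$ between $2^{r-1}\lambda$ and $\lceil r2^{r-1}\ln 2\rceil$. Moreover, a linear $r$-uniform hypergraph that is not bicolorable has $\Omega(4^r\ln^2 r)$ edges. We also confirm the conjecture of Darmann, D\"ocker and Dorn that three partitions into triples, linear or not, are always not-all-equal-satisfiable.
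\end{abstract}

\section{Introduction}

In \textsc{Not-All-Equal $r$-Sat} we are given clauses with $r$ literals each, and we look for a truth assignment that gives every clause a true and a false literal. Without negations, this is the problem of bicoloring an $r$-uniform hypergraph. Darmann, D\"ocker and Dorn~\cite{DDD} studied the case $r=3$ for instances without negations that are linear and consist of $k$ partitions of the variable set. They proved that all such instances have a solution if $k\le3$, and that the problem is \npc\ if $k\ge4$. For longer clauses, locating this threshold leads to an extremal question: how often must the variables of a linear instance appear before it can fail to have a solution?

For hypergraphs, the question goes back to Erd\H{o}s and Lov\'asz~\cite{EL}. Their local lemma shows that every $r$-uniform hypergraph of maximum degree at most $q^{r-1}/(4r)$ is $q$-colorable. For $q=2$, Radhakrishnan and Srinivasan~\cite{RS} raised the bound to $\Omega(2^r/\sqrt{r\ln r})$. Neither result uses linearity. For linear hypergraphs and large $r$, Szab\'o~\cite{Szabo} obtained the bound $2^r/r^{\varepsilon}$ for every fixed $\varepsilon>0$, and Kostochka and Kumbhat~\cite{KK} extended this to more colors. To our knowledge, the best bound for a fixed number of colors is due to Kozik and Shabanov~\cite{KS}: there is a constant $c>0$ such that maximum degree at most $cq^{r-1}$ suffices. In the other direction, Kostochka and R\"odl~\cite{KR} constructed hypergraphs of arbitrarily large girth and maximum degree at most $\lceil rq^{r-1}\ln q\rceil$ that are not $q$-colorable. Frieze and Mubayi~\cite{FM} settled the order of magnitude in a different regime, where $r$ is fixed and $q$ grows.

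Random instances suggest how far a constructive argument might go. We illustrate this with a heuristic calculation. Suppose that every variable appears in $2^{r-1}\lambda$ clauses, and choose a random assignment. A variable then differs from all other literals in about $\lambda$ of its clauses. With probability about $e^{-\lambda}$ there is no such clause, and the variable can be flipped without harm. A violated clause contains about $re^{-\lambda}$ variables of this kind, so local repairs should be possible until $\lambda$ approaches $\ln r$.

For random $r$-\textsc{Sat}, the algorithm \textsc{Fix} of Coja-Oghlan~\cite{CO} indeed succeeds when literals appear $(1-\varepsilon)2^{r-1}\ln r$ times on average. At $(1+\varepsilon)2^{r-1}\ln r$ the set of solutions shatters, and the same happens for random hypergraph bicoloring at that average degree~\cite{ACO}. This density is known as the \emph{algorithmic barrier}. Bresler and Huang~\cite{BH} proved that low-degree algorithms for random $r$-\textsc{Sat} cannot exceed it by more than a constant factor. These results rely on the randomness of the instance.

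\paragraph{Our contribution.}
We show that linearity and a degree bound suffice to reach the barrier. Let $r$ be sufficiently large and put
\[
\lambda=\lambda(r):=\ln r-25\ln\ln r .
\]
Our main result, Theorem~\ref{thm:main}, contains the following three statements.
\begin{enumerate}[(i)]
\item For $2\le q\le r$, every linear $r$-uniform hypergraph of maximum degree at most $q^{r-1}\lambda$ is $q$-colorable.
\item Every linear instance of \textsc{Not-All-Equal $r$-Sat}, with or without negations, in which each variable appears at most $2^{r-1}\lambda$ times is a yes-instance.
\item Every linear instance of $r$-\textsc{Sat} in which each literal appears at most $2^{r-1}\lambda$ times is a yes-instance.
\end{enumerate}
For fixed $r$, a randomized algorithm finds a solution in expected polynomial time. Linearity is essential in (ii) and (iii). Without it, $2^{r-1}$ clauses on the same $r$ variables can exclude all not-all-equal solutions, and there are unsatisfiable instances of $r$-\textsc{Sat} with $O(2^r/r)$ appearances per variable~\cite{GST}.

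We use the main result to extend the dichotomy of~\cite{DDD} to all sufficiently large clause sizes (Theorem~\ref{thm:dichotomy}). It also shows that a linear $r$-uniform hypergraph that is not bicolorable has $\Omega(4^r\ln^2r)$ edges, whereas the degree bound of~\cite{KS} gives $\Omega(4^r)$. Independently of these results, we answer the question left open in~\cite{DDD} on three partitions without linearity.

Several ingredients of the proof are known. The rule of flipping a variable only if it is not the sole support of a clause is taken from \textsc{Fix}. Random sparsification to remove short cycles was used by Duke, Lefmann and R\"odl~\cite{DLR}, and equalizing coins are standard in the semi-random method~\cite{MR}. The main difficulty is that a violated clause fails to be repairable with probability about $\exp(-re^{-\lambda})$, while this event depends on exponentially many variables. Hence the local lemma cannot be applied directly. We overcome this in three steps. First, we fix a reference assignment such that, at each variable, almost all of the risk comes from only quasi-polynomially many clauses. Second, we run a flipping process that sees only these clauses. We calibrate it so that its output resembles a product distribution on all clauses, including the ignored ones. Third, we repair all remaining violations at once. This repair can fail only in ways that are unlikely enough for the local lemma.

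Section~\ref{sec:prelim} contains the definitions and two probabilistic tools. The main result and the dichotomy are proved in Section~\ref{sec:main}. Section~\ref{sec:additional} treats the number of edges and the case of three partitions, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Boolean variables take the values $0$ and $1$. A variable $v$ has a \emph{positive} literal $v$ and a \emph{negative} literal $\bar v$. A \emph{clause} is a set of literals on distinct variables, and a \emph{formula} is a finite set of clauses. A clause is \emph{satisfied} if it has a true literal and \emph{violated} otherwise. It is \emph{nae-satisfied} if it has both a true and a false literal. The \emph{incidence graph} of a formula joins each clause to its variables.

For a set $C$ of literals, let $C^+$ and $C^-$ be its subsets of positive and negative literals. For $0<p<1$, put
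\[
w_p(C):=(1-p)^{|C^+|}\,p^{|C^-|}.
\]
This is the probability that all literals of $C$ are false if the variables are independently set to $1$ with probability $p$. We write $C-y$ for $C\setminus\{y\}$.

A hypergraph is \emph{$r$-uniform} if all its edges have $r$ vertices, and \emph{linear} if any two edges have at most one common vertex. It is \emph{$q$-colorable} if its vertices can be colored from $[q]:=\{1,\dots,q\}$ without a monochromatic edge. For $q=2$ we say \emph{bicolorable}.

\subsection{Problem statements}

We follow the naming scheme of~\cite{DDD}. A formula is \emph{$k$-disjoint} if its clauses are given in $k$ classes such that no variable appears twice within a class.

\medskip
\noindent\textsc{Positive Linear $k$-Disjoint NAE-$r$-Sat-E$k$}\\
\textbf{Instance.} A linear $k$-disjoint formula without negative literals, each class of which is a partition of the variables into sets of size $r$.\\
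\textbf{Question.} Can all clauses be nae-satisfied simultaneously?
\medskip

The following notion covers all three statements from the introduction. An \emph{$(r,q)$-system} consists of a linear $r$-uniform hypergraph and, for each edge $e$, a set of forbidden \emph{patterns} $f\colon e\to[q]$. Two patterns on the same edge are required to differ at every vertex. A \emph{solution} is a coloring of the vertices from $[q]$ that extends no pattern. The \emph{load} is the maximum, over all vertices $v$ and colors $a$, of the number of patterns with $f(v)=a$.

For $q$-coloring, we forbid the $q$ constant patterns on each edge, and the load is the maximum degree. For nae-satisfiability, we forbid two complementary patterns per clause, and the load is the maximum number of appearances of a variable. For satisfiability, we forbid one pattern per clause, and the load is the maximum number of appearances of a literal.

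\subsection{On probabilistic tools: The local lemma and small witnesses}

We use the local lemma~\cite{EL} and its algorithmic version~\cite{MT} in the following form.

\begin{lem}\label{lem:lll}
Consider finitely many independent random variables and a finite family of bad events, each determined by a specified set of at most $M$ variables. Suppose that, for every variable, the bad events involving it have total probability at most $1/(4M)$. Then some outcome avoids all bad events. The Moser--Tardos algorithm finds one with an expected number of resamplings that is linear in the number of variables.
\end{lem}

This is the general local lemma with weight $2\Pr(A)$ on the event $A$, since the weights of the events that share a variable with $A$ sum to at most $1/2$.

We shall need to exclude large deviations of sums that depend on too many variables for Lemma~\ref{lem:lll}. The next lemma replaces such a deviation by small events. It combines the fractional hitting sets of Harris and Srinivasan~\cite{HS} with the usual rounding of fractional covers~\cite{Lovasz}.

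\begin{lem}\label{lem:witness}
Consider independent random variables with at most $Q$ values each. Let $Y_1,\dots,Y_d\in[0,\tau]$ be functions of pairwise disjoint sets of at most $r$ of these variables, with $\sum_i\Ex Y_i\le\mu$. Let $j$ be a positive integer and $t>j\tau$. Then the event $\sum_iY_i\ge t$ is contained in a union of events that are each determined by at most $jr$ of the variables and have total probability at most
\[
2(dr\ln Q+1)\Bigl(\frac{\mu}{t-j\tau}\Bigr)^j .
\]
\end{lem}

\begin{proof}
A \emph{candidate} $W$ is an ordered $j$-tuple of distinct indices together with values for the variables belonging to these indices. We regard $W$ as an event. Let $y(W)$ be the product of the corresponding $j$ values $Y_i$. By independence, $\sum_Wy(W)\Pr(W)\le\mu^j$. In every outcome with $\sum_iY_i\ge t$, the candidates that occur satisfy $\sum y(W)\ge T:=(t-j\tau)^j$, as one sees by choosing the indices one at a time.

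Put $N=dr\ln Q+1$, and select each candidate independently with probability $\min\{1,Ny(W)/T\}$. A fixed outcome with $\sum_iY_i\ge t$ is left uncovered with probability at most $e^{-N}$. There are at most $Q^{dr}$ outcomes, so all are covered with probability at least $1-1/e$. By Markov's inequality, with probability at least $1/2$ the selected candidates have total probability at most $2N\mu^j/T$. Hence some selection has both properties.
\end{proof}

\section{Satisfiability and computational complexity of linear instances}\label{sec:main}

In Section~\ref{sub:prepare} we reduce an $(r,q)$-system to a Boolean formula without short cycles. Section~\ref{sub:process} analyzes a random process on this formula, and Section~\ref{sub:repair} turns its output into a satisfying assignment. Sections~\ref{sub:hard} and~\ref{sub:summary} derive the dichotomy.

Throughout, $r$ is sufficiently large and $2\le q\le r$. In Sections~\ref{sub:prepare}--\ref{sub:repair}, asymptotic notation refers to $r\to\infty$ and all implied constants are absolute. With $\ell=\lceil\ln r\rceil$, we set
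\begin{gather*}
\eta=\ell^{-9},\qquad h=\eta r,\qquad K=5\ell^2,\qquad S=\ell^8,\qquad \tau=e^{-\ell^2/20},\\
p_0=\ell^2/h,\qquad \theta=p_0/S,\qquad p_s=p_0+s\theta\quad(0\le s\le S).
\end{gather*}
The reduced clauses will have size of order $h$. The process will have $S$ rounds, and after round $s$ a variable will have value $1$ with probability close to $p_s$. We record that
\begin{equation}\label{eq:parameters}
\tau=r^{-\omega(1)},\qquad \theta\ge 1/r,\qquad (1-p_0)^{h/10-K}\le\tau,\qquad he^{-\lambda}=\Theta(\ell^{16}).
\end{equation}

\subsection{From linear systems to formulas without short cycles}\label{sub:prepare}

Call a clause \emph{near} if it has at most $K$ negative literals, and \emph{far} otherwise. Thus the all-zero assignment, which will be our reference assignment, is close to violating exactly the near clauses. A formula is \emph{prepared} if it has the following properties.
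\begin{enumerate}[(P1)]
\item Every clause has at least $h/10$ and at most $10h$ literals.
\item The incidence graph has no cycle through at most $5S$ clauses.
\item For every literal $y$ and every $p\in\{p_0,\dots,p_S,1/2\}$, we have $\sum_{C\ni y}w_p(C-y)\le\lambda+1$.
\item For every literal $y$, we have $\sum_{C\ni y,\ C\text{ far}}w_{p_S}(C-y)\le r^3\tau$.
\end{enumerate}

\begin{lem}\label{lem:prepare}
For every $(r,q)$-system of load at most $q^{r-1}\lambda$ there is a prepared formula, each satisfying assignment of which yields a solution of the system.
\end{lem}

\begin{proof}
We label the vertices independently. With probability $1-\eta$, a vertex is \emph{frozen} and is offered one uniformly random color. Otherwise it is \emph{open} and is offered a uniformly random ordered pair of distinct colors. A pattern $f$ is \emph{alive} if every vertex $u$ of its edge is offered the color $f(u)$.

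The variables of the formula are the open vertices. The value $0$ stands for the first offered color and the value $1$ for the second. Each alive pattern $f$ gives a clause on the open vertices of its edge. This clause contains $u$ if $f(u)$ is the first color of $u$, and $\bar u$ if it is the second. A satisfying assignment, together with the frozen colors, is a solution of the system. We obtain (P1)--(P4) from Lemma~\ref{lem:lll}, using three kinds of bad events. Note that at most $\lambda q^r$ patterns involve any given vertex.

\medskip
\noindent\underline{Clause sizes.}
Let $U$ be the number of open vertices on the edge of a pattern $f$. We declare it bad that $f$ is alive and $U\notin[h/10,10h]$. For $z>0$,
\[
\Ex\bigl[\mathbf 1_{f\text{ alive}}\,z^U\bigr]=q^{-r}(1-\eta+2\eta z)^r\le q^{-r}e^{(2z-1)h}.
\]
Markov's inequality with $z=1/20$ and with $z=e$ bounds the probability of the bad event by $2q^{-r}e^{-h/2}$. The total probability at a vertex is thus at most $2\lambda e^{-h/2}$.

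Avoiding these events gives (P1). It also ensures that an edge with an alive pattern has a frozen vertex. Since patterns on one edge differ everywhere, each edge then has at most one alive pattern, and the formula is linear.

\medskip
\noindent\underline{Short cycles.}
Put $g=5S$. For $3\le j\le g$, consider a cycle through $j$ distinct edges, with a pattern chosen on each. We declare it bad that all these patterns are alive. By linearity, each of the edges has at least $r-g$ vertices in none of the others. So this event has probability at most
\[
\bigl((1+\eta)/q\bigr)^{j(r-g)}\le(e^hq^{g-r})^j.
\]
At most $(\lambda q^r)^{j-1}r^jq$ such events involve a given vertex. Indeed, we can choose the first $j-1$ patterns and the $j$ connecting vertices along the cycle, and the last edge is then determined by two of its vertices. The total probability at a vertex is therefore at most
\[
q^{1-r}\sum_{j\le g}(\lambda re^hq^g)^j\le 2^{1-r}\exp\bigl(O(gh+g^2\ell)\bigr)\le e^{-r/2},
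\]
because $gh=5r/\ell$. Avoiding these events gives (P2).

\medskip
\noindent\underline{Weights.}
Fix $p$ as in (P3). For a frozen vertex $u$, let $\phi(u,a)$ be $1$ if $a$ is its color. For an open vertex $u$, let $\phi(u,a)$ be $1-p$ if $a$ is its first color and $p$ if $a$ is its second color. In all other cases let $\phi(u,a)=0$. By symmetry, $\Ex\phi(u,a)=1/q$.

Fix a vertex $v$ and a color $a$. For each pattern $f$ with $f(v)=a$, say on the edge $e$, put
\[
Y_f=\prod_{u\in e\setminus\{v\}}\phi(u,f(u))
\]
if at least $h/10-1$ vertices of $e\setminus\{v\}$ are open, and $Y_f=0$ otherwise. These patterns lie on distinct edges, so by linearity the $Y_f$ depend on disjoint sets of labels. We have $Y_f\le\tau$ by~\eqref{eq:parameters}, and $\sum_f\Ex Y_f\le\lambda$. Given (P1), each sum in (P3) is at most one of the sums $\sum_fY_f$.

For (P4), take $p=p_S$. Let $Y'_f=Y_f$ if $f(u)$ is the second color of at least $K$ vertices $u\in e\setminus\{v\}$, and $Y'_f=0$ otherwise. Weighting each such vertex by $2$ gives
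\[
\sum_f\Ex Y'_f\le\lambda\,2^{-K}(1+\eta p_S)^{r}\le\lambda\,2^{-5\ell^2}e^{2\ell^2}\le\lambda e^{-\ell^2}.
\]

We apply Lemma~\ref{lem:witness} with $Q=q^2$ and $j=r^2$ to the events $\sum_fY_f\ge\lambda+1$ and $\sum_fY'_f\ge r^3\tau$, and declare all resulting small events bad. In both cases $\mu/(t-j\tau)\le1-1/(3\ell)$. So each application contributes total probability at most $\exp(O(r\ell)-r^2/(3\ell))$. A given vertex is involved in $\exp(O(r\ell))$ applications. Hence the total probability at a vertex is at most $e^{-r}$.

\medskip
Every bad event involves at most $r^3$ labels, and the total probability at each vertex is $o(r^{-3})$. Lemma~\ref{lem:lll} provides the required labeling.
\end{proof}

\subsection{A flipping process that protects the near clauses}\label{sub:process}

Fix a prepared formula, and let $\cN$ be its set of near clauses. Each variable $v$ receives a random \emph{seed}. The seed consists of an initial value, which is $1$ with probability $p_0$, and one coin for each round $s\in\{1,\dots,S\}$, which succeeds with probability $a_{v,s}$. All these choices are independent. The numbers $a_{v,s}$ will be fixed in Lemma~\ref{lem:calibrate}.

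For $\cG\subseteq\cN$, the \emph{run on $\cG$} starts from the initial values at time $0$. Round $s$ leads from time $s-1$ to time $s$. At any time, a variable $v$ is
\begin{itemize}
\item \emph{fresh} if its initial value was $0$ and it has not yet proposed in the sense of step~1 below;
\item \emph{blocked} if $\bar v$ is the only true literal of some clause of $\cG$;
\item \emph{free} if it is fresh and not blocked.
\end{itemize}
A round has three steps.
\begin{enumerate}
\item Every free variable whose coin for this round succeeds \emph{proposes}.
\item Every satisfied clause of $\cG$ whose true literals are all negative literals of proposing variables \emph{vetoes} these variables.
\item Every proposing variable that is not vetoed is set to $1$.
\end{enumerate}
Values change only from $0$ to $1$, and a satisfied clause of $\cG$ stays satisfied.

The \emph{state} of a variable records its value, whether it is fresh, and whether it is blocked. Its \emph{history} consists of its seed and its states at times $0,\dots,S$. Information passes through at most two clauses per round. Hence, with $R=2S+1$, the history of $v$ is determined by the clauses and seeds that can be reached from $v$ along paths through at most $R$ clauses of $\cG$. We call the set of variables on these paths the \emph{ball} of $v$ in $\cG$.

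The \emph{full run} is the run on $\cN$. A \emph{small tree} is a set $\cT$ of clauses, near or far, whose incidence graph is a tree in which every path passes through at most five clauses. The \emph{run without $\cT$} is the run on $\cN\setminus\cT$ with the same seeds. The next lemma compares these two runs.

\begin{lem}\label{lem:decouple}
Let $\cT$ be a small tree. For any choice of the numbers $a_{v,s}$, the following hold.
\begin{enumerate}[(i)]
\item In the run without $\cT$, the histories of the variables of $\cT$ are independent.
\item If a variable $u$ appears in one or two clauses of $\cT$, then its histories in the two runs differ with probability at most $2\tau$.
\item Let $Z$ be a set of variables of $\cT$. Suppose that at time $s$ of the full run, all variables in $Z$ are fresh, and every clause of $\cT$ is far, is violated, or contains $\bar z$ for some $z\in Z$. Then every variable of $\cT$ outside $Z$ has the same state at time $s$ in both runs.
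\end{enumerate}
\end{lem}

\begin{proof}
(i) The balls in $\cN\setminus\cT$ of distinct variables of $\cT$ are disjoint. Otherwise there would be a cycle through at most $2R+5\le5S$ clauses, contrary to (P2).

(ii) Let $\cT_u$ be the set of clauses of $\cT$ in which $u$ appears. By (P2), the ball of $u$ in $\cN\setminus\cT_u$ contains no other variable of $\cT$. So $u$ has the same history in the runs on $\cN\setminus\cT_u$ and on $\cN\setminus\cT$. A clause with an initially true positive literal never blocks or vetoes a variable. By (P1) and~\eqref{eq:parameters}, a near clause lacks such a literal with probability at most $\tau$. Thus the run on $\cN\setminus\cT_u$ equals the full run with probability at least $1-2\tau$.

(iii) Change all coins of the variables in $Z$ to failures. This does not affect the full run up to time $s$, since these variables did not propose. Next, delete the near clauses of $\cT$. One that is violated at time $s$ was violated at all earlier times, so it never blocked or vetoed a variable. One that contains $\bar z$ with $z\in Z$ never vetoed a variable and could block only $z$. So the deletion does not change the states outside $Z$ up to time $s$. Finally, restore the coins. This does not affect a variable of $\cT$ outside $Z$, because its ball in $\cN\setminus\cT$ is disjoint from $Z$.
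\end{proof}

We now choose the coins so that every variable proposes at the same rate. Put
\[
\gamma=e^{-\lambda-3}\qquad\text{and}\qquad\beta=2p_0\ell^{-4}.
\]
Then $(1+\beta)^{10h}=1+O(\ell^{-2})$. In particular, a factor $1+\beta$ for each variable of a clause amounts to a factor of at most $2$.

\begin{lem}\label{lem:calibrate}
The numbers $a_{v,s}$ can be chosen so that the following hold for every variable $v$ and every time $s\in\{0,\dots,S\}$.
\begin{enumerate}[(i)]
\item If $v$ appears in one or two clauses of a small tree $\cT$, then at time $s$ of the run without $\cT$, it has value $1$ with probability at most $(1+\beta)p_s$ and value $0$ with probability at most $(1+\beta)(1-p_s)$.
\item At time $s$ of the full run, $v$ is free with probability at least $\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
We proceed round by round and arrange that, in each round of the full run, every variable $v$ satisfies
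\begin{equation}\label{eq:round}
\Pr(v\text{ proposes})=\theta,\qquad \Pr(v\text{ proposes and is vetoed})\le\theta\ell^{-4}.
\end{equation}
Assume~\eqref{eq:round} for rounds $1,\dots,s$, where $s\ge0$. We prove (i) and (ii) for time $s$ and, if $s<S$, establish~\eqref{eq:round} for round $s+1$.

A variable proposes at most once. Hence, at time $s$ of the full run, it is fresh with probability exactly $1-p_s$, and it has value $1$ with probability between $p_s-p_0\ell^{-4}$ and $p_s$. Together with Lemma~\ref{lem:decouple}(ii) and~\eqref{eq:parameters}, this gives (i).

For (ii), let $\cT$ be the set of near clauses containing $\bar v$. It is empty or a small tree. For $C\in\cT$, let $B_C$ be the event that all literals of $C-\bar v$ are false at time $s$ of the run without $\cT$. By Lemma~\ref{lem:decouple}(i) and part (i), these events are independent and
\[
\Pr(B_C)\le(1+\beta)^{10h}\,w_{p_s}(C-\bar v)\le2\tau .
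\]
By (P3), their probabilities sum to at most $\lambda+1+o(1)$. Therefore
\[
\gamma_v:=\prod_{C\in\cT}\bigl(1-\Pr(B_C)\bigr)\ge e^{-\lambda-2}.
\]
Suppose that $v$ is fresh at time $s$ of the full run. By Lemma~\ref{lem:decouple}(iii) with $Z=\{v\}$, it is then blocked if and only if some $B_C$ occurs. Since $p_s=o(e^{-\lambda})$ by~\eqref{eq:parameters}, we obtain
\[
\Pr(v\text{ is free at time }s)\ge\gamma_v-p_s\ge\gamma_v/2\ge\gamma ,
\]
which proves (ii).

If $s<S$, define for every variable $v$
\[
a_{v,s+1}:=\frac{\theta}{\Pr(v\text{ is free at time }s)}\le\frac{2\theta}{\gamma_v}\le1 .
\]
This gives the first part of~\eqref{eq:round}. For the second part, keep $v$ and $\cT$ as above. For $C\in\cT$, let $O_C$ be the following event in the run without $\cT$: at time $s$ the set $C-\bar v$ has a true literal, and all its true literals are negative literals of variables that propose in round $s+1$. In that run, a variable of $C-\bar v$ proposes with probability at most $\theta+2\tau\le2\theta$. We sum over the nonempty sets of negative literals that could be true. As $\theta/p_s\le1/S$, this gives
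\[
\Pr(O_C)\le2\,w_{p_s}(C-\bar v)\bigl((1+2/S)^K-1\bigr).
\]
Thus $\sum_{C\in\cT}\Pr(O_C)=O(\lambda K/S)=O(\ell^{-5})$.

Suppose that $v$ proposes in round $s+1$ of the full run and is vetoed by $C$. Then $C\in\cT$ and the coin of $v$ succeeds. By Lemma~\ref{lem:decouple}(iii), the event $O_C$ occurs, and no $B_{C'}$ with $C'\ne C$ occurs. These conditions are independent by Lemma~\ref{lem:decouple}(i). Hence $v$ proposes and is vetoed with probability at most
\[
a_{v,s+1}\sum_{C\in\cT}\Pr(O_C)\,\frac{\gamma_v}{1-\Pr(B_C)}\le4\theta\sum_{C\in\cT}\Pr(O_C)\le\theta\ell^{-4}.\qedhere
\]
\end{proof}

\subsection{Repairing the remaining clauses}\label{sub:repair}

At the end of the process, a near clause is violated only if it was violated from the start. Far clauses were ignored, but they have little weight. We now show that, for a suitable choice of seeds, all violated clauses can be repaired simultaneously.

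\begin{lem}\label{lem:repair}
Every prepared formula is satisfiable.
\end{lem}

\begin{proof}
Choose the coins as in Lemma~\ref{lem:calibrate}, and put $p=p_S=2p_0$ and $m=\ell^{12}$. Unless stated otherwise, we refer to time $S$ of the full run.

Let $X$ be the set of variables that appear positively in a violated clause. They all have value $0$. Call $v\in X$ \emph{unsafe} if some clause containing $\bar v$ has all its true literals in $\{\bar u\mid u\in X\}$, and \emph{safe} otherwise. If we set all safe variables to $1$, then every satisfied clause stays satisfied. Indeed, it either has a true literal outside $\{\bar u\mid u\in X\}$, or all its true literals belong to unsafe variables. It therefore suffices to find seeds for which every violated clause contains a safe variable.

\medskip
\noindent\underline{The bad events.}
For a clause $E$, let $A_E$ be the event that $E$ is violated and has fewer than $m$ free variables.

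A \emph{branch} at a variable $v$ consists of
\begin{itemize}
\item a clause $G$ containing $\bar v$;
\item a set $J$ of variables other than $v$ that appear negatively in $G$, where $J\neq\emptyset$ if $G$ is near;
\item for each $u\in J$, a clause $H_u$ in which $u$ appears positively.
\end{itemize}
An \emph{obstruction} consists of a clause $E$, a set $Z$ of $m$ variables that appear positively in $E$, and a branch at each $v\in Z$. It \emph{occurs} if $E$ and all clauses $H_u$ are violated, all variables in $Z$ are fresh, and in each branch the true literals of $G$ are exactly $\bar v$ and the literals $\bar u$ with $u\in J$.

In an obstruction, $G\ne E$ and $H_u\ne G$, because the connecting variables appear with opposite signs. By (P2), all clauses of an obstruction are then distinct and form a small tree. The variables in $Z$ and in the sets $J$ appear in two clauses of this tree, and all others in one.

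The bad events are the events $A_E$ and the occurrences of obstructions. Suppose that none of them happens, and let $E$ be violated. Then $E$ has $m$ free variables, and these belong to $X$. If all of them were unsafe, each would supply a branch. Here $J\ne\emptyset$ for near $G$, since a free variable is not blocked. So an obstruction would occur. Hence $E$ contains a safe variable. It remains to check the hypothesis of Lemma~\ref{lem:lll}.

\medskip
\noindent\underline{Violated clauses are rare.}
Put $z(E)=w_p(E)$ if $E$ is far, and $z(E)=(1-p)^{|E^+|}p_0^{|E^-|}$ if $E$ is near. The second definition reflects that the negatively appearing variables of a violated near clause had value $1$ initially. Since $1-p\le(1-p_0)^2$, a near clause satisfies $z(E)\le\tau w_{p_0}(E)$ by~\eqref{eq:parameters}. We write $E\sim x$ if the variable $x$ appears in $E$. By (P3) and (P4), every variable $x$ satisfies
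\begin{equation}\label{eq:rho}
\sum_{E\sim x}z(E)\le\rho:=2r^3\tau,\qquad \sum_{E\sim x}w_p(E)\le\lambda+1,\qquad\sum_{E\sim x}w_{1/2}(E)\le\lambda+1 .
\end{equation}

\medskip
\noindent\underline{The events $A_E$.}
If $E$ is violated, then by Lemma~\ref{lem:decouple}(iii) with $Z=\emptyset$, its variables have the same final states in the run without $\{E\}$. In that run their histories are independent. We apply Markov's inequality, weighting each free variable by $1/2$. By Lemmas~\ref{lem:decouple}(ii) and~\ref{lem:calibrate}, a positively appearing variable contributes a factor of at most
\[
(1+\beta)(1-p)-\tfrac12(\gamma-2\tau)\le(1+\beta)(1-p)(1-\gamma/3).
\]
A negatively appearing variable contributes at most $p_0$ if $E$ is near, and at most $(1+\beta)p$ if $E$ is far. Therefore
\[
\Pr(A_E)\le2^{m+1}z(E)\,(1-\gamma/3)^{|E^+|}.
\]
If $|E^+|\ge h/20$, this is at most $e^{-m}z(E)$, because $\gamma h=\Theta(\ell^{16})$. Otherwise $|E^-|>h/20$, so $E$ is far and $z(E)\le(4p)^{h/20}w_{1/2}(E)$. With~\eqref{eq:rho}, the two cases give
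\begin{equation}\label{eq:first}
\sum_{E\sim x}\Pr(A_E)\le e^{-m}\qquad\text{for every variable }x.
\end{equation}

\medskip
\noindent\underline{The obstructions.}
If an obstruction with tree $\cT$ occurs, then Lemma~\ref{lem:decouple}(iii) applies to $\cT$ and $Z$. We can thus bound its probability in the run without $\cT$, where the histories are independent. We use only the conditions on variables that appear in a single clause of $\cT$. Define the \emph{weight} of a branch at $v$ as
\[
4\,w_p(G-\bar v)\prod_{u\in J}\frac{4z(H_u)}{p}.
\]
By Lemma~\ref{lem:calibrate}(i), the obstruction occurs with probability at most $2z(E)$ times the product of the weights of its branches. Here each clause contributes a factor $2$ for $(1+\beta)^{10h}$. Omitting a positive literal of $E$ or $H_u$ costs a factor $1/(1-p)\le2$, and omitting $\bar u$ from $G$ costs a factor $1/p$.

Put $\xi=(1+4\rho/p)^{10h}-1$, so that $\xi=r^{-\omega(1)}$. For fixed $v$ and $G$, the products $\prod_{u\in J}4z(H_u)/p$ with $J\ne\emptyset$ sum to at most $\xi$ by~\eqref{eq:rho}. The choice $J=\emptyset$ is allowed only for far $G$. By (P3) and (P4), the branches at a given variable therefore have total weight at most
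\[
4r^3\tau+4(\lambda+1)\xi\le r^{-2}.
\]
So the branches at all variables of a given clause have total weight at most $1/r$.

We now sum the probability bounds over all obstructions in which a fixed variable $x$ appears. There are three cases.
\begin{itemize}
\item If $x$ appears in $E$, the sum is at most $2\rho\,r^{-m}$.
\item Suppose that $x$ appears in the clause $G$ of a branch. We choose $G$, then $v$, then $J$ and the clauses $H_u$, then $E$, and finally the other $m-1$ branches. Since $w_p(G-\bar v)=w_p(G)/p$, the sum is at most
\[
(\lambda+1)\cdot\frac{4r}{p}\cdot(1+\xi)\cdot2\rho\cdot r^{-(m-1)}.
\]
\item Suppose that $x$ appears in a clause $H_u$. We first choose $H_u$ and $u$, which contributes a factor of at most $4\rho r/p$. We then proceed as in the previous case with $u$ in place of $x$.
\end{itemize}
Altogether, the obstructions in which $x$ appears have total probability at most $e^{-m}$.

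\medskip
\noindent\underline{Dependencies.}
A near clause $C$ satisfies $w_{p_0}(C-y)\ge p_0^K(1-p_0)^{10h}=\exp(-O(\ell^3))$ for each $y\in C$. By (P3), each variable thus appears in $\exp(O(\ell^3))$ near clauses. Hence all balls in $\cN$ have at most $B$ variables, for some
\[
B=\exp\bigl(O(\ell^3R)\bigr)=\exp\bigl(O(\ell^{11})\bigr).
\]
A bad event is determined by the final states of the at most $r^3$ variables in its clauses, and so by the at most $M=r^3B$ seeds in their balls. A seed lies in at most $B$ balls. By~\eqref{eq:first} and the bound for obstructions, the bad events involving a given seed have total probability at most $2Be^{-m}$. As $m=\ell^{12}$, this is less than $1/(4M)$. Lemma~\ref{lem:lll} completes the proof.
\end{proof}

\begin{thm}\label{thm:main}
There is an $r_0$ such that the following holds for all $r\ge r_0$ and $2\le q\le r$. Every $(r,q)$-system of load at most
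\[
q^{r-1}(\ln r-25\ln\ln r)
\]
has a solution. For fixed $r$, a randomized algorithm finds one in expected polynomial time.
\end{thm}

\begin{proof}
Existence follows from Lemmas~\ref{lem:prepare} and~\ref{lem:repair}. For fixed $r$, all degrees are bounded. Each family supplied by Lemma~\ref{lem:witness} and each of the rational numbers $a_{v,s}$ then depends on a part of the instance of bounded size, and can be computed by exhaustive search. In both applications of Lemma~\ref{lem:lll} there are linearly many bad events, each of bounded size. So the Moser--Tardos algorithm finds the labels, and then the seeds, in expected polynomial time.
\end{proof}

\subsection{Hardness as soon as a no-instance exists}\label{sub:hard}

We return to unions of partitions. In this subsection, $r$ and $k$ are fixed and all clauses have size $r$ unless stated otherwise. The first lemma adapts a copying argument from~\cite{DDD}.

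\begin{lem}\label{lem:complete}
A linear $k$-disjoint formula without negative literals can be transformed in polynomial time into an instance of \textsc{Positive Linear $k$-Disjoint NAE-$r$-Sat-E$k$} that is nae-satisfiable if and only if the formula is.
\end{lem}

\begin{proof}
For $i=1,\dots,k$ in turn, take $r$ disjoint copies of the current formula. For each variable missing from class $i$, add the clause formed by its $r$ copies to that class. The result is linear, class $i$ becomes a partition, and the earlier classes remain partitions. A nae-satisfying assignment extends to the new formula by using its complement on one copy and the assignment itself on the others. The converse is clear. In total, the number of variables grows by the constant factor $r^k$.
\end{proof}

The next lemma is the analogue for partitions of the upper bound in~\cite{KR}. Its proof is the usual deletion argument.

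\begin{lem}\label{lem:no-instance}
For $k=\lceil r2^{r-1}\ln2\rceil$, \textsc{Positive Linear $k$-Disjoint NAE-$r$-Sat-E$k$} has a no-instance.
\end{lem}

\begin{proof}
Let $n$ be a multiple of $r$ that tends to infinity. Take $k$ independent uniformly random partitions of $n$ variables into blocks of size $r$. The expected number of pairs of blocks with two or more common variables is $O(1)$. So with probability $1-o(1)$, deleting at most $\ln n$ blocks leaves a linear formula.

Fix an assignment with $\alpha n$ ones. Read in a random order, its values are distributed as $n$ independent bits of mean $\alpha$, conditioned on having sum $\alpha n$. This condition has probability at least $1/(n+1)$. Without it, the blocks are monochromatic independently, each with probability at least $2^{1-r}$. Hence the probability that at most $\ln n$ of all $kn/r$ blocks are monochromatic is at most
\[
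(n+1)^k(kn)^{\ln n}(1-2^{1-r})^{kn/r-\ln n}=o(2^{-n}),
\]
because $(1-2^{1-r})^{k/r}<1/2$. With probability $1-o(1)$, every assignment therefore has more than $\ln n$ monochromatic blocks, and the linear formula is not nae-satisfiable. Now apply Lemma~\ref{lem:complete}.
\end{proof}

As in the work of Kratochv\'il, Savick\'y and Tuza~\cite{KST}, a minimal no-instance can serve as a gadget.

\begin{lem}\label{lem:hard}
Let $r\ge3$ and $k\ge2^r$. Suppose that some linear $k$-disjoint formula without negative literals is not nae-satisfiable. Then \textsc{Positive Linear $k$-Disjoint NAE-$r$-Sat-E$k$} is \npc.
\end{lem}

\begin{proof}
Membership in \np\ is clear. We reduce from \textsc{Positive NAE-$3$-Sat}, which is \npc~\cite{Schaefer,DDD}.

We first build a $k$-disjoint formula that has negations and is not linear. For each variable $x$ of the given instance, take a chain of blocks of $r$ new variables. Consecutive blocks share one variable, and other blocks are disjoint. The chain has $r$ blocks for each appearance of $x$. On each block, put the $2^{r-1}-1$ clauses that exclude the complementary pairs of nonconstant assignments. All variables of the chain are then forced to be equal, and we call them copies of $x$. With separate classes for odd and even blocks, these clauses fit into $2^r-2$ classes. Replace each given clause $\{x,y,z\}$ by a clause with one copy of $x$, one copy of $y$ and $r-2$ copies of $z$, using no copy twice. Put these clauses in class $k$. This preserves nae-satisfiability in both directions.

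Next, take an inclusion-minimal formula as in the hypothesis and delete one clause. Call the $r$ variables of this clause \emph{terminals}. The resulting gadget is nae-satisfiable. Every nae-satisfying assignment gives all terminals the same value, and both values are possible. No clause of the gadget contains two terminals. By permuting the classes, we can arrange that the terminals are missing from any prescribed class $i$.

Consider an appearance of a variable $y$ in a clause $C$ of class $i$. Take a new gadget whose terminals are missing from class $i$. Add to class $i$ the clause formed by $y$ and $r-1$ terminals. The last terminal $y'$ is now forced to differ from $y$. If $C$ contains $\bar y$, replace $\bar y$ by $y'$. If $C$ contains $y$, repeat the construction with $y'$ to obtain a terminal $y''$ that is forced to equal $y$, and replace $y$ by $y''$.

We do this for all appearances in the formula from the first step. The result is $k$-disjoint and has no negative literals. It is linear, because each modified clause consists of terminals of distinct gadgets, and each added clause contains just one variable outside its own gadget. It is nae-satisfiable if and only if the given instance is. Lemma~\ref{lem:complete} finishes the reduction.
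\end{proof}

\subsection{Summary: A dichotomy for large clause sizes}\label{sub:summary}

\begin{thm}\label{thm:dichotomy}
For every sufficiently large $r$ there is an integer $k(r)$ with
\[
2^{r-1}(\ln r-25\ln\ln r)<k(r)\le\lceil r2^{r-1}\ln2\rceil
\]
such that \textsc{Positive Linear $k$-Disjoint NAE-$r$-Sat-E$k$}
\begin{itemize}
\item has only yes-instances for $k<k(r)$;
\item is \npc\ for each fixed $k\ge k(r)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $k(r)$ be the least $k$ that admits a no-instance. Theorem~\ref{thm:main} and Lemma~\ref{lem:no-instance} give the two bounds. In particular, $k(r)\ge2^r$. A no-instance with $k(r)$ classes is $k$-disjoint for every $k\ge k(r)$, since we may add empty classes. So Lemma~\ref{lem:hard} applies.
\end{proof}

In hypergraph terms, this is a dichotomy for bicoloring linear $r$-uniform hypergraphs that are given as a union of $k$ perfect matchings.

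\section{Additional results: Number of edges, three partitions}\label{sec:additional}

\subsection{Linear hypergraphs with few edges}

Erd\H{o}s and Lov\'asz~\cite{EL} also asked how few edges a linear hypergraph can have if it is not bicolorable. The construction in~\cite{KR} has $O(r^24^r)$ edges. The trimming argument of~\cite{EL} turns our degree bound into the following lower bound.

\begin{cor}
A linear $r$-uniform hypergraph that is not bicolorable has at least $(1/32-o(1))\,4^r\ln^2r$ edges, as $r\to\infty$.
\end{cor}

\begin{proof}
From every edge, remove a vertex whose degree is largest within that edge. The trimmed hypergraph is linear, $(r-1)$-uniform and not bicolorable. By Theorem~\ref{thm:main}, some vertex $v$ lies in $t>2^{r-2}\lambda(r-1)$ trimmed edges. By linearity, the vertices removed from these edges are distinct. Each has original degree at least that of $v$, hence at least $t$. Any two of them share at most one edge, so together they meet at least $t+(t-1)+\dots+1>t^2/2$ edges.
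\end{proof}

\subsection{Three partitions without linearity}

Darmann, D\"ocker and Dorn~\cite{DDD} conjectured that their positive result for three partitions into triples does not need linearity. This follows from Seymour's rank argument~\cite{Seymour}, which we include.

\begin{propo}
Every union of three pairwise disjoint partitions of a variable set into positive clauses of size three is nae-satisfiable.
\end{propo}

\begin{proof}
Suppose not. Let $\mathcal D$ be a minimal set of clauses that is not nae-satisfiable, and let $W$ be the set of its variables.

Assume that a nonzero vector $z\in\mathbb R^W$ sums to zero on every clause of $\mathcal D$. By minimality, the clauses that avoid the support of $z$ can be nae-satisfied. Set each variable in the support according to the sign of its entry. Every clause that meets the support contains both signs, so all of $\mathcal D$ is nae-satisfied, a contradiction. Hence the incidence vectors of the clauses span $\mathbb R^W$, and $|\mathcal D|\ge|W|$.

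Each clause has three variables, and each variable appears at most three times. So $|\mathcal D|=|W|$, and every variable of $W$ has all three of its clauses in $\mathcal D$. The incidence vectors thus form a basis. However, those from the first partition and those from the second both sum to the all-ones vector. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for large $r$, linear instances of \textsc{Not-All-Equal $r$-Sat} with up to $(1-o(1))2^{r-1}\ln r$ appearances per variable always have a solution, and that one can be found efficiently for fixed $r$. The corresponding statements hold for $r$-\textsc{Sat} and for hypergraph coloring with at most $r$ colors. For large $r$, the problem on linear unions of partitions becomes \npc\ at the first number of partitions that admits a no-instance.

We have not determined the order of magnitude of this number: the bounds in Theorem~\ref{thm:dichotomy} differ by a factor of order $r/\ln r$. Our argument needs $re^{-\lambda}$ to be large, so it cannot pass $\lambda=\ln r$. Is the true threshold close to the algorithmic barrier, or do all linear instances remain solvable well beyond it? We have also made no attempt to optimize $r_0$ or the constant $25$. In particular, we do not know whether the direct passage from always satisfiable to \npc, which holds for $r=3$~\cite{DDD} and for large $r$, holds for every clause size in between.

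\end{document}
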